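# How Much Slack Does Distributed Integer Balancing Need? A Nearly Tight Square-Root Threshold for Message Complexity on Bounded-Degree Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the round-robin algorithm of Rikos and Hadjicostis, which balances a digraph with integer flows confined to given intervals, in the presence of transmission delays. The algorithm terminates whenever the circulation conditions hold. We ask how much room these conditions must leave for it to be efficient. An instance has *slack* at least $\sigma$ if some real balanced flow stays at distance at least $\sigma$ from all limits. For $n$ nodes, $m$ edges and maximum degree $D$, we show that slack $9\sqrt{Dm}$ makes the number of messages polynomial in $m$ and the initial imbalance, whatever the delays. For bounded degree this is optimal up to an essentially logarithmic factor. For all integers $\sigma\ge L\ge1$, we construct an instance with $D\le5$, $n=\Theta(L^2\sigma^2)$ and slack at least $\sigma$ on which suitable initial flows, edge orders and long but finite delays cause $2^L$ messages. We also show that, without slack, the algorithm can take $2^{\Omega(n)}$ iterations with no delays at all. Finally, its variant for packet drops can take exponential expected time with arbitrarily large slack, from suitable initial flows, when drops affect one direction of each link.

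## I. INTRODUCTION

A flow on the edges of a digraph is *balanced* if the in-flow of every node equals its out-flow. Balanced weights are used in averaging and in other coordination tasks in distributed systems. When every edge has a lower and an upper limit, finding them is the classical feasible circulation problem [1].

Several distributed algorithms address this problem. For real flows in intervals, the algorithm of [2] converges geometrically. For integer weights without interval constraints, [3] bounds the number of iterations explicitly in the presence of delays. For integer flows in intervals, Rikos and Hadjicostis [4], [5] use a very simple rule: a node with a surplus visits its edges cyclically and moves one unit over each edge whose limit allows it. In [5] they show termination under bounded delays, and almost sure termination of a variant under packet drops. Their argument is by contradiction, and they leave the number of steps for future work. We are not aware of any later bound.

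Without limits, this rule is the rotor-router mechanism [6] on an undirected graph. That mechanism stabilizes in polynomial time, both for one token [7] and for many synchronous tokens [8]. These results use the fact that a node serves all of its edges equally often, which fails once saturated edges are skipped. Other local flow algorithms have polynomial bounds because they maintain distance labels [9], or because they balance queues and assume spare capacity [10]. The rule of [5] keeps only one pointer per node besides the flows.

In this paper we ask how much *slack* in the circulation conditions makes this rule efficient under all delays. Since the rule changes flows by single units, one might expect a constant to be enough. On bounded-degree digraphs the answer is instead about $\sqrt n$.

- Slack $9\sqrt{Dm}$ guarantees a number of messages polynomial in $m$ and the initial imbalance, for all initial flows, edge orders and delays. The number of iterations is at most such a polynomial times $\bar\tau+1$, where $\bar\tau$ is the maximum delay (Theorem 1).
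- With $D\le5$ and initial imbalance $O(\sqrt n)$, slack of order $\sqrt n/(\lambda\log n)$ does not guarantee polynomially many messages, however slowly $\lambda$ tends to infinity (Theorem 2). The construction chooses the initial flows and edge orders, as [5] permits, and it uses very long delays. It is a lower bound on messages, not on iterations divided by $\bar\tau+1$.

We also answer the question in [5] on the number of steps, by showing that it is exponential in the worst case for both algorithms of that paper (Propositions 7 and 8).

Some ideas in the proofs come from other fields. The energy argument for Theorem 1 is modeled on Melan's shakedown theorem for elastic-plastic structures [11], with a skipped edge in the role of plastic slip. The construction for Theorem 2 uses height functions of lozenge tilings [12] to move many units in one direction along the boundary of an undirected network. It was suggested by chiral edge transport in network models [13], [14]. To turn it into an execution we adapt the least action principle for abelian networks [6], [15].

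Section II gives the notation and the algorithm, and Section III defines slack. Sections IV and V prove the upper and lower bounds. Section VI treats executions without delays and executions with packet drops, and Section VII concludes.

## II. NOTATION AND BACKGROUND

### A. Graph-Theoretic Notions

Let $\mathcal G_d=(\mathcal V,\mathcal E)$ be a strongly connected digraph without loops, with $n$ nodes, $m$ edges and maximum total degree $D$. Communication is bidirectional, so each edge gives two opposite *arcs* $a$ and $\bar a$. We put $s_a=1$ for the arc that leaves the tail of the edge and $s_a=-1$ for the arc that leaves its head. The set of arcs leaving node $v$ is $A(v)$.

### B. Flow Balancing

Each edge $e$ has integer limits $1\le l_e\le u_e$ and an initial integer flow $f_e[0]\in[l_e,u_e]$. The default in [5] is $f_e[0]=l_e$, but any choice is allowed there. The *balance* of a node is its in-flow minus its out-flow, and $\varepsilon[0]$ is the sum of the absolute values of the initial balances. A *circulation* is a real flow whose balances are all zero. We always assume that a circulation within the limits exists.

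### C. The Algorithm and the Delay Model

Each endpoint of an edge keeps its own *view* of the flow, initially $f_e[0]$. The *perceived balance* $b_v^{(p)}$ is computed from the views of $v$. Each node fixes a cyclic order of $A(v)$.

**Algorithm 1** (from [5]). In iteration $k=0,1,\dots$, each node $v$ does the following.

1. While $b^{(p)}_v>0$, it *attempts* the next arc $a$ in its order, resuming where it last stopped. If adding $s_a$ to its view of the edge would violate a limit, the attempt is a *skip*. Otherwise it adds $s_a$, and the attempt is a *push*.
2. It sends the changes it made to the corresponding neighbors.
3. It adds the changes that it receives in this iteration to its views.

A message sent in iteration $k$ is received in one of the iterations $k,\dots,k+\bar\tau$.

We say that a push on $a$ puts a *token* in transit on $a$. The push lowers the perceived balance of the sender by one, and the *delivery* of the token raises that of the receiver by one. We list attempts and deliveries one at a time, with the attempts of an iteration before its deliveries. Two facts are immediate.

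- **(F1)** A node that has made an attempt has $b_v^{(p)}\ge0$ from then on.
- **(F2)** The perceived balances and the number of tokens in transit sum to zero.

Let $P_a$ be the number of pushes on $a$ so far. Let $x_a$ be $P_a$ minus the number of tokens delivered along $\bar a$. Put $c_a=u_e-f_e[0]$ if $s_a=1$, and $c_a=f_e[0]-l_e$ otherwise. Then
$$P_a-P_{\bar a}\le x_a\le c_a, \tag{1}$$
and an attempt on $a$ is a skip exactly when $x_a=c_a$. The first inequality is an equality exactly when no token is in transit on $\bar a$. We call $P_a-P_{\bar a}$ the *net flow* on $a$.

**Remark 1.** In [5] the views are also projected onto $[l_e,u_e]$. This has no effect. The view of the tail never exceeds $u_e$, the view of the head is never below $l_e$, and the former exceeds the latter by the number of tokens in transit on the edge.

### D. Problem Formulation

Let $T$ be the total number of pushes in an execution. At most $T$ messages carry a nonzero change, and at most $DT$ messages are sent if active nodes also transmit zero changes.

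If no push occurs in $\bar\tau+1$ consecutive iterations, then nothing is in transit and no perceived balance is positive. By (F2), the flow is then balanced and all views are correct. Hence the algorithm completes within
$$(\bar\tau+1)(T+1) \tag{2}$$
iterations. We want to know when $T$ is polynomially bounded for all delays.

## III. CIRCULATION CONDITIONS WITH SLACK

**Definition 1.** An instance has *slack at least* $\sigma$ if there is a circulation $f^*$ with $l_e+\sigma\le f_e^*\le u_e-\sigma$ for every $e\in\mathcal E$.

**Remark 2.** Let $\mathcal E_S^-$ and $\mathcal E_S^+$ be the sets of edges entering and leaving $S\subset\mathcal V$. By the circulation theorem [1], slack at least $\sigma$ means that $u_e-l_e\ge2\sigma$ for all $e$ and
$$\sum_{e\in\mathcal E_S^+}u_e-\sum_{e\in\mathcal E_S^-}l_e\ \ge\ \sigma\,\bigl(|\mathcal E_S^+|+|\mathcal E_S^-|\bigr)\qquad\text{for all }S .$$
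For $\sigma=0$ these are the conditions assumed in [5].

## IV. BALANCING WITH TIME DELAYS AND LARGE SLACK

**Theorem 1.** Suppose that the slack is at least $9\sqrt{Dm}$. For all initial flows, edge orders and delays, Algorithm 1 makes
$$T=O\bigl(n\sqrt m\,(\varepsilon[0]^2+Dm^3)\bigr)$$
pushes, and it completes within $(\bar\tau+1)(T+1)$ iterations.

### A. Proof of Algorithm Completion

Put $\sigma=9\sqrt{Dm}$ and fix $f^*$ as in Definition 1. We work with functions on arcs that satisfy $g_{\bar a}=-g_a$, and with the Euclidean inner product that has one term per edge. For $J\subseteq A(v)$, let $\chi_J$ be $1$ on $J$, $-1$ on the opposite arcs and $0$ elsewhere. Thus $\langle g,\chi_J\rangle=\sum_{a\in J}g_a$ and $\|\chi_J\|\le\sqrt D\le\sqrt m$. Define
$$g^0_a=s_a(f_e[0]-f^*_e),\qquad g_a=g^0_a+P_a-P_{\bar a}.$$

Divide the attempts of each node $v$ into consecutive *sweeps* of $|A(v)|$ attempts. The *push set* $J$ of a completed sweep consists of the arcs on which it pushed. The sweep is *full* if $J=A(v)$ and *partial* otherwise. At any moment, let
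$$h=g^0+\sum\chi_J ,$$
where the sum is over the completed sweeps. Each arc has at most one push that does not belong to a completed sweep. Therefore $|h_a-g_a|\le1$, and
$$\|h-g\|\le\sqrt m. \tag{3}$$

**Proposition 1.** During the execution of Algorithm 1, the following hold.

1. If $v$ has made an attempt, then $\langle g,\chi_{A(v)}\rangle\le0$.
2. When a partial sweep with push set $J$ is completed, $\langle g,\chi_J\rangle\le D-\sigma$.

*Proof.* For $a\in A(v)$ put $\xi_a=g_a^0+x_a$. This is $s_a$ times the difference between the view of $v$ and $f^*_e$. Since $f^*$ is a circulation, $\sum_{a\in A(v)}\xi_a=-b_v^{(p)}$. By (1) we have $g_a\le\xi_a$, so the first statement follows from (F1).

For the second statement, consider the moment just before the first attempt of the sweep. At that moment $\sum_{a\in A(v)}\xi_a<0$. An arc has $\xi_a\ge\sigma$ when it is skipped, and $\xi_a$ increases only through pushes on $a$. So every arc outside $J$ already has $\xi_a\ge\sigma$ at that moment, which gives $\sum_{a\in J}\xi_a\le-\sigma$. During the sweep each $\xi_a$ increases by at most one. ∎

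**Proposition 2.** Let $Z$ be the number of partial sweeps completed so far. At all times,
$$\|h\|^2+2\sqrt{Dm}\,Z\le\|g^0\|^2+m .$$

*Proof.* List the sweeps completed so far in order of completion, and cut the list into *windows*. A window is closed as soon as $h$ is at distance at least $2\sqrt m$ from its value at the start of the window. The last window may be unfinished.

Consider one window. Let $h'$ and $g'$ be the values of $h$ and $g$ when its last sweep is completed. Let $\Delta=\sum\chi_J$ be the change of $h$ over the window. By (3),
$$\|h'\|^2-\|h'-\Delta\|^2=2\langle h',\Delta\rangle-\|\Delta\|^2\le2\sum\langle g',\chi_J\rangle+\bigl(2\sqrt m\,\|\Delta\|-\|\Delta\|^2\bigr). \tag{4}$$
The last bracket is at most $0$ for a closed window and at most $m$ for an unfinished one.

Each full sweep has $\langle g',\chi_J\rangle\le0$, by the first part of Proposition 1.

For a partial sweep, let $h$ and $g$ be the values at its completion. One sweep moves $h$ by at most $\sqrt m$, so $\|\Delta\|\le3\sqrt m$ and $\|h'-h\|\le5\sqrt m$. By (3), $\|g'-g\|\le7\sqrt m$. The second part of Proposition 1 now gives
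$$\langle g',\chi_J\rangle\le D-\sigma+7\sqrt{Dm}\le-\sqrt{Dm}.$$
Summing (4) over the windows proves the claim. ∎

**Proposition 3.** With $\rho=\|g^0\|$, we have $T=O\bigl(\sqrt m\,(\rho^2+m^2)\bigr)$.

*Proof.* Consider the moment just before any attempt, and let $\varphi_v$ be the number of full sweeps completed by $v$. Some perceived balance is positive, so by (F2) some node $z$ has a negative one. By (F1), $\varphi_z=0$.

On an arc from $v$ to $w$, the full sweeps contribute $\varphi_v-\varphi_w$ to $h-g^0$. A partial sweep affects at most two edges of a simple path, each by at most one. Summing along a simple path from $v$ to $z$ gives
$$\varphi_v\le\sqrt n\,\|h-g^0\|+2Z .$$
By Proposition 2, $\|h-g^0\|\le2\rho+\sqrt m$ and $Z\le(\rho^2+m)/(2\sqrt m)$. The number of attempts so far is at most $2m(\max_v\varphi_v+1)+DZ$. Since $n,D\le m$ and $2m\rho\le\rho^2+m^2$, the bound follows. ∎

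*Proof of Theorem 1.* It remains to choose $f^*$ close to $f[0]$. Let $\tilde f$ be the projection of $f[0]$ onto the intervals $[l_e+\sigma,u_e-\sigma]$. It differs from $f[0]$ by at most $\sigma$ on each edge, so its positive balances sum to at most $\varepsilon[0]/2+m\sigma$.

Take any circulation in these intervals. Decompose its difference from $\tilde f$ into simple paths and cycles that agree with this difference in sign on every edge, where the paths run from nodes of positive balance to nodes of negative balance. Adding only the paths to $\tilde f$ gives a circulation $f^*$ in the same intervals, with
$$\rho\le\sqrt m\,\sigma+\sqrt n\,(\varepsilon[0]/2+m\sigma).$$
Proposition 3 and (2) complete the proof. ∎

## V. BALANCING WITH TIME DELAYS BELOW THE THRESHOLD

**Theorem 2.** For all integers $\sigma\ge L\ge1$ there is a strongly connected digraph with $n=\Theta(L^2\sigma^2)$ nodes and $D\le5$, together with limits, initial flows and edge orders, such that:

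1. the limits are $O(n^2)$, the slack is at least $\sigma$, and $\varepsilon[0]=O(\sqrt n)$;
2. for some bounded delays, Algorithm 1 sends at least $2^L$ messages that carry a nonzero change.

For $L=\sigma$ this gives slack $\Omega(n^{1/4})$ and $2^{\Omega(n^{1/4})}$ messages. For $L=\lceil\lambda\log\sigma\rceil$, with $\lambda\to\infty$ slowly, it gives slack $\Omega(\sqrt n/(\lambda\log n))$ and $n^{\Omega(\lambda)}$ messages. For the same degree bound, Theorem 1 needs only slack $O(\sqrt n)$.

The network consists of layers, each of which works twice as much as the layer below it. Consecutive layers are joined by many edges, which provides the slack. A group of tokens travels around each layer and saturates these edges one at a time. We first build the network, then specify a plan for the numbers of attempts, and finally show that delays can enforce the plan.

### A. The Network

Let $Q$ be the least power of two with $Q\ge8\sigma$, and put
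$$H=5Q-2,\qquad W=2H,\qquad K=40(L+1).$$
We first describe an undirected graph with layers $0,\dots,L$.

**Columns.** Each layer has a list of *feeders*: $K$ *inlets* followed by $K$ *outlets*. Layer $L$ has only the $K$ outlets. A feeder occupies $Q$ consecutive *columns* and is preceded by a *store* of $W$ columns. The columns of the first store and of the inlets are *rising*. All other columns are *falling*.

**Cylinder.** If the layer has $M$ columns, take the grid $\mathbb Z_M\times\{0,\dots,W\}$. Column $t$ lies between the abscissas $t-1$ and $t$, and the first store begins at abscissa $0$. Consider the square of column $t$ between heights $r$ and $r+1$.

- If the column is rising, its *high* corner is $(t,r)$ and its *low* corner is $(t-1,r+1)$.
- If the column is falling, its high corner is $(t-1,r)$ and its low corner is $(t,r+1)$.

Cut each square along the diagonal through these two corners. Every triangle then has a high, a *middle* and a low corner.

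The triangles are nodes of our graph, and two triangles are joined if they share a side. If a side runs from corner $p$ to corner $p'$ counterclockwise around a triangle, the arc that leaves the triangle across this side *belongs to* $p$. A triangle orders its arcs by their corners: high, middle, low, omitting arcs that do not exist. The *base* of a column is its triangle with a side at height $0$.

**Feeders.** Each feeder has a complete binary tree with $Q$ leaves. For $t=1,\dots,Q$, the base of its $t$-th column is joined to the $t$-th leaf by a path of $Q-t+1$ edges. The first edge of this path is regarded as crossing the bottom side of the base.

**Rungs.** For $i\ge1$, a *rung* joins the root of the $j$-th outlet of layer $i$ to the root of the $j$-th inlet of layer $i-1$. The outlet roots of layer $0$ are joined by rungs to the $K$ nodes of an additional *terminal cycle*, one to each. At each root the rung comes first in the order.

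**Starters.** Each root, and each base in the first store of a layer, is a *host*. It is joined by two parallel edges to a new node, its *starter*. These two arcs come last in the order of the host. Orders not specified so far are arbitrary. The number $B$ of starters satisfies $B\le(L+1)(W+2K)$ and $B\le m/2$.

**Proposition 4.** The graph has $\Theta(L^2\sigma^2)$ nodes and maximum degree at most $5$. It has a strongly connected orientation, with positive integer limits of size $O(m^2)$ and initial flows, such that:

1. each starter has initial balance $1$, one node of the terminal cycle has balance $-B$, and all other nodes have balance $0$;
2. $c_a=Q$ if $a$ leaves an outlet root along its rung, and $c_a=4m$ for every other arc;
3. the slack is at least $\sigma$.

*Proof.* Each layer has $\Theta(KQ^2)$ nodes, and the degree bound is clear from the construction.

The graph is connected, and we check that every edge lies on a cycle. A side shared by two triangles has an endpoint in the interior of the cylinder, and the triangles around this endpoint form a cycle. Each feeder edge lies on a cycle through two leaves and the cylinder. Rungs come in groups of $K\ge2$, and starter edges are doubled. By Robbins' theorem [16], a connected graph without bridges has a strongly connected orientation. In it, the two edges of a starter necessarily have opposite directions.

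There is an integer vector, supported on a spanning tree and with entries at most $B$ in absolute value, that has the required balances. Choose one directed cycle through each edge, and add $5m$ units along each of these cycles. Take the result as $f[0]$, and define the limits by item 2. They are positive and of size $O(m^2)$.

For the slack, route one unit from each starter to the deficient node. Split the traffic equally over each group of $K$ rungs, and use spanning trees inside the layers and the terminal cycle. Applying this routing to $f[0]$ gives a circulation. Every edge carries at most $B\le m/2$ units of the routing. Every rung carries, away from its outlet, at most
$$\frac BK\le\frac W{40}+2(L+1)\le\frac Q4+\frac Q2$$
units. The circulation is therefore at distance at least $\sigma$ from all limits. ∎

In iteration $0$ only the starters act. Afterwards one token is in transit to each host, and every node other than the deficient one has perceived balance $0$.

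### B. The Plan

A *plan state* gives each feeder an integer *value* $\alpha$ and declares it *on* or *off*. It also gives each rung a planned number of skips $\pi$. Initially all these numbers are $0$ and all feeders are off. To *serve* a rung between two layers is to perform three steps.

- **S1.** Add $H$ to the value of its outlet, and switch its outlet and its inlet on.
- **S2.** Add $H$ to the value of its outlet and to $\pi$.
- **S3.** Add $H$ to the value of its inlet, and switch both feeders off.

For $1\le i\le L$, the procedure $\mathrm{Lap}(i)$ first runs $\mathrm{Lap}(i+1)$ twice if $i<L$. It then serves, in order, the $K$ rungs between layers $i$ and $i-1$. The plan is $\mathrm{Lap}(1)$.

We now attach to each plan state a number $N_a$ of planned attempts on every arc, counted from the end of iteration $0$.

**Profile.** In each layer we define a function $y$ on $\mathbb Z_M$. At distance $t\in\{0,\dots,Q\}$ from the left end of a feeder, $y$ equals $\alpha$ if the feeder is off. If the feeder is on, $y$ equals $\alpha+t$ for an inlet and $\alpha-t$ for an outlet. Let $\alpha'$ denote the value of $y$ at the right end of the feeder. In particular, $y_0$ is the value $\alpha'$ of the last feeder.

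At distance $t\in\{0,\dots,W\}$ from the left end of a store, $y$ equals
$$\min(\alpha'+t,\alpha)\ \text{ in the first store},\qquad\max(\alpha'-t,\alpha)\ \text{ in the other stores}.$$
Here $\alpha'$ refers to the cyclically preceding feeder and $\alpha$ to the following one.

**Triangles.** Define the height function
$$\eta(t,r)=\min(y_t,\ y_0+W-r). \tag{5}$$
An arc that belongs to corner $p$ has $N_a=\eta(p)$.

**Feeders.** The nodes on the $t$-th path, from the neighbor of the base to the leaf, have *offsets* $t,t+1,\dots,Q$. A tree node at height $j$ above the leaves has offset $Q+2^j-1$, so the root has offset $2Q-1$. All arcs leaving a feeder node have the same count. It is $\alpha$ if the feeder is off. If the feeder is on, it is $\alpha$ plus the offset for an inlet and $\alpha$ minus the offset for an outlet.

**Other arcs.** The four arcs between a host and its starter have the count of the last of the other arcs of the host. Arcs leaving the nodes of the terminal cycle have count $0$.

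The *planned pushes* on an arc are $N_a-\pi$ if it leaves an outlet root along its rung, and $N_a$ otherwise. The *planned number of tokens* $\mu(z)$ at a node $z$ is the number of planned pushes into $z$ minus the number out of $z$, plus one if $z$ is a host.

**Proposition 5.** The profile is well defined throughout the plan, and the following hold.

1. The counts $N_a$ start at $0$ and never decrease.
2. At each node, the counts are those of an initial segment of its round-robin sequence. That is, they are nonincreasing along its order and differ by at most one.
3. The planned net flow on a rung, from its outlet, is $Q$ if its feeders are on and $0$ otherwise.
4. We have $\mu\ge0$ at every node and $\mu=1$ at every root.

*Proof.* Consider one layer, starting from a state in which all its values equal some $c$. The plan passes over its inlets twice, in order, raising each by $H$ per pass. It then passes over its outlets once, raising each by $2H$. After this all values equal $c+W$, and the pattern repeats. Layer $0$ stops after one pass over its inlets.

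Throughout, the values are nonincreasing along the list of feeders, and at most one feeder is on. An inlet that is on has $\alpha\le c+H$. An outlet that is on has $\alpha\ge c+H$, while all later feeders have value $c$. Since $Q\le H$, all numbers $\alpha$ and $\alpha'$ lie in $[c,c+W]$ and the smallest of them is $y_0$. Moreover, the $\alpha'$ of each feeder except the last is at least the $\alpha$ of the next.

The formulas for the stores therefore match the feeders at both ends, and $y_0\le y_t\le y_0+W$. The increment $y_t-y_{t-1}$ lies in $\{0,1\}$ on rising columns and in $\{0,-1\}$ on falling columns. Also
$$\eta(t,0)=y_t,\qquad\eta(t,W)=y_0. \tag{6}$$

*Statement 1.* Initially $y=0$ and $\eta=0$. All offsets are at most $H$. The value of an outlet grows by $H$ when it is switched on, and the value of an inlet grows by $H$ when it is switched off. So the feeder counts and the profile on feeders never decrease. The formulas for the stores and (5) are monotone.

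*Statement 2.* Only the triangles need checking. Both arguments of the minimum in (5) are nonincreasing from the high corner through the middle corner to the low corner, and each drops by at most one in total. The same is then true of $\eta$.

*Statement 3.* For a rung between layers, the outlet value minus the inlet value minus $\pi$ is $0$ when the feeders are off and $H$ when they are on. In the latter case the net flow is $H-2(2Q-1)=Q$. The rungs of the terminal cycle have count $0$ in both directions.

*Statement 4.* The net flow out of a triangle across a side from $p$ to $p'$ is $\eta(p)-\eta(p')$, if that side is crossed by an edge. This includes the bottom side of a feeder column, because the first node of the path has the count given by $y$ at the right end of that column.

The three differences around a triangle sum to zero, and by (6) the difference along a top side is zero. So the net inflow of a triangle is zero unless it is the base of a store column $t$, in which case it is $y_{t-1}-y_t$. This is at least $-1$ in the first store, where the base is a host. It is nonnegative in the other stores.

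In a feeder that is off, all net flows vanish. In a feeder that is on, each path edge carries one unit, each tree edge between heights $j$ and $j+1$ carries $2^j$ units, and the rung carries $Q$ units. These flows point away from the cylinder in an outlet and toward it in an inlet. So every feeder node has net inflow zero. Starter edges carry no net flow. ∎

### C. Enforcing the Plan by Delays

After iteration $0$ we deliver one token in every second iteration and hold all others. The receiver makes exactly one push in the next iteration, so every nonzero message carries a single token. A token in transit to $z$ is said to *wait at* $z$. For now we ignore the bounds $c_a=4m$. We show afterwards that they are never reached.

Let $R_a$ be the actual number of attempts on $a$ after iteration $0$. The execution *tracks* a plan state if:

- $R\le N$, with equality on all arcs leaving roots;
- each rung has been skipped exactly $\pi$ times;
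- exactly $\mu(z)$ tokens wait at each node $z$.

After iteration $0$ the execution tracks the initial state.

**Proposition 6.** An execution that tracks a plan state can be continued so that it tracks the next one.

*Proof.* Suppose the step concerns the rung with outlet root $v$ and inlet root $w$, and let $a$ be its arc from $v$ to $w$. Let $N$ and $\mu$ refer to the new state. Call a node *behind* if $R<N$ on some arc leaving it. No root other than $v$ and $w$ is behind, and no node of the terminal cycle is behind.

As long as a token waits at a node that is behind, deliver such a token, subject to two priorities:

- deliver to $v$ only if there is no other choice;
- when delivering to $v$, choose a token from $w$ if there is one.

By Proposition 5, the attempts of a node that is behind form a proper initial segment of its planned attempts. Only $v$ can skip, and only on $a$. The planned attempts of $v$ consist of whole sweeps, each beginning with $a$, so the attempt after a skip is also planned. Hence $R\le N$ is preserved, and the procedure ends.

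*In step S2, every attempt on $a$ is a skip.* At the start of the step the net flow on $a$ is $Q=c_a$. The node $w$ is not behind, so it makes no push. By (1), $x_a=Q$ throughout.

*In steps S1 and S3, no attempt on $a$ is a skip.* Otherwise consider the moment just before the delivery that causes the first skip. That token does not come from $w$, since its delivery would leave $x_a\le Q-1$. By the second priority, no token is in transit on $\bar a$. So the net flow on $a$ equals $x_a=Q$.

Put $d=N-R\ge0$, and note that $d_a\ge1$. The actual and planned numbers of skips agree at this moment. So the planned net flow on $a$ is $Q+d_a-d_{\bar a}$. It is at most $Q$, which gives $d_{\bar a}\ge d_a\ge1$. In particular, $w$ is behind.

Let $S$ be the set of nodes that are behind in the layer of $w$, including its feeders and starters. By the first priority, no token waits in $S$. The only arc entering $S$ with $d>0$ is $a$, and $\bar a$ leaves $S$. Comparing planned and actual numbers of tokens gives
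$$\sum_{z\in S}\mu(z)=\sum_{a'\text{ entering }S}d_{a'}-\sum_{a'\text{ leaving }S}d_{a'}\le d_a-d_{\bar a}\le0 .$$
This contradicts $\mu\ge0$ and $\mu(w)=1$.

It follows that, in each of the three steps, the actual pushes on an arc never exceed the planned pushes, and they are equal if the sender is not behind.

When the procedure ends, a node $z$ that is not behind has made all its planned pushes and has been sent at most the planned number of tokens. So at most $\mu(z)$ tokens wait there. At a node that is behind no token waits, and $\mu(z)\ge0$. The actual and the planned numbers of tokens both sum to $B$, so they agree at every node. In particular, a token waits at each of $v$ and $w$. Neither can then be behind, and the number of skips on $a$ is as planned. ∎

*Proof of Theorem 2.* Item 1 follows from Proposition 4, because $m=O(n)$ and $\varepsilon[0]=2B=O(L\sigma)$.

By Proposition 6, some finite execution tracks the entire plan. The procedure $\mathrm{Lap}(L)$ is run $2^{L-1}$ times. So an outlet root of layer $L$ makes $2^{L-1}W\ge2^L$ pushes toward each of its children, each in a separate message.

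We check that the bounds $c_a=4m$ are never reached. There are $B$ tokens, so the net flow out of any set of nodes is at most $B$ in absolute value. At any time at most one rung has nonzero net flow. Its group of rungs is a cut, so this flow is also at most $B$ in absolute value.

Let $\theta_z$ be the number of attempts of $z$ divided by its degree. There are no skips on edges inside a layer. Hence the net flow on such an edge, from $z$ to $z'$, is within $2$ of $\theta_z-\theta_{z'}$. Suppose that $\theta_z>\theta_{z'}$, and consider the set of nodes of the layer with $\theta\ge\theta_z$. Every edge from this set to the rest of the layer has net flow at least $-2$, and these flows sum to at most $2B$. So each is at most $2B+2m\le3m$. Thus all net flows are at most $3m$ in absolute value, and $x_a\le3m+B<4m$ on every arc.

The execution is therefore an execution of Algorithm 1. At its end we deliver all waiting tokens and impose no further delays. Only finitely many messages have been delayed, each by a finite amount, so the delays are bounded. ∎

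## VI. EXAMPLES WITHOUT DELAYS AND WITH PACKET DROPS

### A. No Slack and No Delays

Without slack, neither delays nor special initial flows are needed for an exponential running time.

**Proposition 7.** For every $L\ge1$ there is a feasible instance with $n=4L+2$, limits in $\{1,2,3\}$ and $\varepsilon[0]=2$ on which Algorithm 1, started at the lower limits with suitable edge orders and no delays, takes at least $2^L$ iterations.

*Proof.* Take nodes $w_0,\dots,w_L$ and $z$. Join each $w_{i-1}$ to $w_i$ by three directed paths of length two, numbered $1,2,3$, with limits $[1,2]$. Add the edges $w_L\to w_0$, $w_0\to z$ and $z\to w_0$, with limits $[3,3]$, $[1,2]$ and $[2,2]$ respectively. Initially $w_0$ has balance $1$ and $z$ has balance $-1$. Raising the flow on $w_0\to z$ balances the digraph.

The middle node of each path attempts its outgoing edge first. For $0<i<L$, node $w_i$ uses the order
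$$\mathrm{in}_2,\ \mathrm{in}_1,\ \mathrm{out}_1,\ \mathrm{out}_2,\ \mathrm{out}_3,\ \mathrm{in}_3 .$$
Node $w_L$ uses the same order, with its single outgoing edge, which it always skips, in place of the three. Node $w_0$ begins with $\mathrm{out}_1,\mathrm{out}_2,\mathrm{out}_3$.

There is one token. A *call* of $w_i$ is a passage of the token from $w_{i-1}$ to $w_i$. Consider three successive calls along paths $1,2,3$. We claim that each returns along its own path, and that together they restore the flows and pointers of all paths and nodes after $w_{i-1}$.

We argue by downward induction on $i$. During a call along path $j$, the edge $\mathrm{in}_j$ is the only incoming edge of $w_i$ above its lower limit.

- In the first call, $w_i$ skips $\mathrm{in}_2$ and returns the token on $\mathrm{in}_1$.
- In the second, it calls $w_{i+1}$ along paths $1,2,3$, skips $\mathrm{in}_3$ and returns the token on $\mathrm{in}_2$.
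- In the third, it skips $\mathrm{in}_1$, calls $w_{i+1}$ along paths $1,2,3$ and returns the token on $\mathrm{in}_3$.

For $i=L$ the calls of $w_{i+1}$ are replaced by a skip. This proves the claim.

Three calls of $w_i$ thus cause six calls of $w_{i+1}$, and $w_L$ is called $3\cdot2^{L-1}$ times. There is one push per iteration. ∎

### B. Packet Drops

Algorithm 2 of [5] selects desired flows by the same round-robin rule, but exchanges them differently. In each iteration the head of an edge sends its desired flow to the tail. If this packet arrives, the tail adds the requested change to its own desired flow. The tail then sends the resulting flow to the head, which adopts it on receipt. The model of [5] allows a separate drop probability for each direction of each link. In this model Theorem 1 has no analogue.

**Proposition 8.** Suppose that packets from heads to tails are dropped independently with probability $q<1$, and that packets from tails to heads are never dropped. For every $n\ge3$ and every $\sigma$, there are limits, initial flows and edge orders on the directed $n$-cycle, with slack at least $\sigma$ and $\varepsilon[0]=2$, for which Algorithm 2 takes at least $(1-q)^{-(n-1)}$ iterations in expectation. For $q=0$ it takes $2n-3$ iterations.

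*Proof.* Let the cycle be $v_0\to v_1\to\dots\to v_{n-1}\to v_0$, and take an integer $U\ge2\sigma+1$. The last edge has limits $[1,U]$ and the others have limits $[1,U+1]$. The constant flow $(U+1)/2$ shows that the slack is at least $\sigma$. The initial flow is $U+1$ on $v_0\to v_1$ and $U$ elsewhere. Every node attempts its outgoing edge first.

At the start of each iteration all views are correct. There is one token, initially at $v_1$. When it is at $v_i$, the edges from $v_0$ to $v_i$ carry $U+1$ and the others carry $U$. So the only arc ever skipped is the forward arc of $v_{n-1}$. A forward push always succeeds. A backward push is undone with probability $q$, but the pointer advances in either case.

Let $t_i$ be the expected time from an arrival of the token at $v_i$ from $v_{i-1}$ until its return to $v_{i-1}$, where the initial position counts as an arrival at $v_1$. At each such arrival the pointer of $v_i$ is on its outgoing edge. So for $i<n-1$, every backward attempt is preceded by a forward push and an excursion beyond $v_i$. Hence
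$$t_{n-1}=\frac1{1-q},\qquad t_i=\frac{2+t_{i+1}}{1-q}\quad(1\le i<n-1).$$
The expected completion time is $t_1$, and both statements follow. ∎

## VII. CONCLUSIONS

We have determined, up to an essentially logarithmic factor, how much slack round-robin integer balancing needs on bounded-degree digraphs in order to use polynomially many messages for all initial flows, edge orders and delays. A sufficiently large multiple of $\sqrt n$ is enough, while $o(\sqrt n/\log n)$ is not. Without slack, the algorithm can take exponentially many iterations even when communication is perfect. With drops in one direction, no amount of slack bounds the expected time of its robust variant by a polynomial in the network size and the initial imbalance.

Three questions remain open. The first is to close the logarithmic gap. The second is whether the factor $\sqrt D$ in Theorem 1 is necessary. The third is whether much less slack suffices when delays are short, since the execution in Theorem 2 holds some tokens for exponentially many iterations in $L$.

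## REFERENCES

[1] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[2] C. N. Hadjicostis and A. D. Domínguez-García, "Distributed balancing in digraphs under interval constraints," in *Proc. IEEE Conf. Decision and Control*, 2016.

[3] A. I. Rikos and C. N. Hadjicostis, "Distributed integer weight balancing in the presence of time delays in directed graphs," *IEEE Trans. Control of Network Systems*, vol. 5, no. 3, pp. 1300–1309, 2018.

[4] A. I. Rikos and C. N. Hadjicostis, "Distributed balancing with constrained integer weights," *IEEE Trans. Automatic Control*, vol. 64, pp. 2553–2558, 2019.

[5] A. I. Rikos and C. N. Hadjicostis, "Distributed integer balancing under weight constraints in the presence of transmission delays and packet drops," arXiv:1907.04062, 2019.

[6] A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp, and D. B. Wilson, "Chip-firing and rotor-routing on directed graphs," in *In and Out of Equilibrium 2*. Birkhäuser, 2008.

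[7] V. Yanovski, I. A. Wagner, and A. M. Bruckstein, "A distributed ant algorithm for efficiently patrolling a network," *Algorithmica*, vol. 37, 2003.

[8] J. Chalopin, S. Das, P. Gawrychowski, A. Kosowski, A. Labourel, and P. Uznański, "Lock-in problem for parallel rotor-router walks," arXiv:1407.3200, 2014.

[9] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *J. ACM*, vol. 35, 1988.

[10] B. Awerbuch and T. Leighton, "A simple local-control approximation algorithm for multicommodity flow," in *Proc. IEEE Symp. Foundations of Computer Science*, 1993.

[11] W. T. Koiter, "General theorems for elastic-plastic solids," in *Progress in Solid Mechanics*, vol. 1. North-Holland, 1960.

[12] W. P. Thurston, "Conway's tiling groups," *Amer. Math. Monthly*, vol. 97, 1990.

[13] J. T. Chalker and P. D. Coddington, "Percolation, quantum tunnelling and the integer Hall effect," *J. Phys. C*, vol. 21, 1988.

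[14] P. Delplace, M. Fruchart, and C. Tauber, "Phase rotation symmetry and the topology of oriented scattering networks," arXiv:1612.05769, 2016.

[15] B. Bond and L. Levine, "Abelian networks I. Foundations and examples," *SIAM J. Discrete Math.*, vol. 30, 2016.

[16] H. E. Robbins, "A theorem on graphs, with an application to a problem of traffic control," *Amer. Math. Monthly*, vol. 46, 1939.
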